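# The Limits of Rank-Based Subdata Selection for Big Data Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The IBOSS algorithm of Wang, Yang and Stufken selects $k$ of $n$ data points using only the ranks of the $p$ covariates, and its D-efficiency guarantee carries a factor $1/p$. We determine how far this factor can be improved by a rule that uses only ranks. Equivalently, we ask how efficient one subdata set can be under all increasing transformations of the covariates.

Let $n\to\infty$ with $p$ and $k$ fixed, and let $k$ exceed a polynomial in $p$. For independent continuous covariates, the best worst-case efficiency is $(1+o(1))/(2\log p)$ as $p$ grows, whereas that of IBOSS is at most $2/p$. For a normal copula with independent blocks of size $b$ and correlation $1/2$ within blocks, it is of exact order $1/\{\sqrt b\,\log(2p/b)\}$. In particular it is of order $p^{-1/2}$ under equal correlations, where IBOSS has worst-case efficiency zero. The impossibility bounds hold, up to a constant factor, for every $k>p$.

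For arbitrary data with $k/p$ large, we also give a rank-based algorithm whose guarantee replaces $1/p$ by $(1-o(1))/(2\log p)$. Like the original guarantee, it involves the correlation matrix of the subdata.

## 1 Introduction

When a regression data set has more rows than can be labelled or analysed, a common remedy is to keep a small, informative subset. The IBOSS algorithm of Wang, Yang and Stufken (2019), henceforth WYS, goes through the $p$ covariates in turn. For each one it keeps the $r=k/(2p)$ remaining rows with the smallest values and the $r$ with the largest values. Theorem 3 of WYS bounds its D-efficiency from below by $\lambda_{\min}(\mathbf R)/p$ times a factor involving trimmed ranges, where $\mathbf R$ is the correlation matrix of the subdata.

This algorithm reads the covariates only through their ranks. It returns the same rows for normal covariates and for their exponentials, which are the two cases of Theorem 6 of WYS. It also returns the same rows before and after the log-transformation in their chemical sensors example. The scale of each covariate can therefore be chosen after the responses have been collected.

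Later methods gain efficiency by using numerical covariate values in a specified model. Examples are orthogonal subsampling (Wang et al., 2021), optimal bounded designs (Pronzato and Wang, 2021; Glemser and Schwabe, 2023), and the nearly optimal algorithm of Yang et al. (2026). Zhang et al. (2024) consider additive models, and Kong, Yang and Zhong (2026) consider misspecified linear models. To our knowledge, the efficiency that is possible while retaining the invariance of IBOSS has not been determined.

In this paper we obtain three main conclusions about that efficiency.

1. The loss of a factor $p$ by IBOSS is real, even against the best subdata actually present in the full data.
2. Most of this loss can be avoided, but a factor $2\log p$ cannot. For independent covariates and large enough $k$, the constant 2 is asymptotically exact.
3. Dependence can make the unavoidable loss polynomial. For the correlation matrix in the main simulations of WYS, it is of order $\sqrt p$.

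The closest earlier ideas come from outside subdata selection. Ebadian et al. (2024) proved that an ordinal voting rule with $m$ alternatives can approximate the Nash welfare within a factor $O(\log m)$, and no better. Covariates play the role of voters here, and rows play the role of alternatives. The minimax step in our Theorem 3 is adapted from their approach. Cohen (2015) constructed one sample for all monotone statistics of a single variable, with a logarithmic overhead.

In our setting those logarithms would be $\log n$, whereas our bounds do not depend on $n$. We must also select without replacement, and our matching bounds concern a determinant rather than a product of marginal utilities.

Section 2 sets up the problem and analyses IBOSS. Section 3 gives the basic impossibility result and an algorithm for arbitrary data. Section 4 gives matching bounds for normal copulas, and Section 5 discusses limitations. All proofs are in the appendix.

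## 2 The framework

Let $z_1,\dots,z_n\in\mathbb R^p$ be the covariate vectors, with $p\ge2$ and no ties within a column. A *transformation* is a vector $f=(f_1,\dots,f_p)$ of nondecreasing functions, applied coordinatewise. It defines the model

$$y_i=\beta_0+\sum_{j=1}^p\beta_jf_j(z_{ij})+\varepsilon_i,$$

with uncorrelated errors of equal variance. For a set $S$ of $k>p$ rows, the information matrix for the slopes is proportional to

$$\mathbf C_f(S)=\sum_{i\in S}\{f(z_i)-\bar f_S\}\{f(z_i)-\bar f_S\}^{\rm T},$$

where $\bar f_S$ is the mean of $f(z_i)$ over $S$. Including the intercept multiplies the determinant by $k$. Define

$$\operatorname{eff}(S,f)=\left\{\frac{\det\mathbf C_f(S)}{\max_{|T|=k}\det\mathbf C_f(T)}\right\}^{1/p},\qquad W(S)=\inf_f\operatorname{eff}(S,f),\qquad W^*=\max_{|S|=k}W(S).$$

We set $\operatorname{eff}=1$ if the denominator vanishes. By continuity, the infimum is unchanged if the $f_j$ must be strictly increasing. This is a standardized maximin criterion in the sense of Dette (1997).

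A *rank rule* selects $S$ from the within-column ranks, possibly with randomization. Since $W(S)$ depends only on the ranks, $W^*$ is attained by a rank rule that needs no knowledge of the covariate distribution. Thus $W^*$ is the best guarantee available from ranks. It is also the best guarantee available to any rule at all when the transformation is chosen after selection.

For asymptotic results we use the following setting.

**Condition N.** The $z_i$ are i.i.d. $N(0,\rho)$, where $\rho$ is a nonsingular correlation matrix. The quantities $p$, $k$ and $\rho$ are fixed, and $n\to\infty$.

By invariance, the results on $W$ and $W^*$ then cover every distribution with continuous margins and this normal copula. The case $\rho=\mathbf I$ covers all independent continuous covariates. We write *w.h.p.* for "with probability tending to 1".

If $b$ divides $p$, let $\rho_b$ be block diagonal, with blocks of size $b$ whose off-diagonal entries are $1/2$. Then $\rho_1=\mathbf I$, and $\rho_p$ is the matrix used in Cases 1 and 2 of the simulations of WYS. Finally, put

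$$\gamma=\prod_{i=1}^p(1-i/k)^{1/p}\ \ge\ \max\{1/3,\ 1-p/k\}.$$

The bound $1/3$ follows from $p!\ge\{(p+1)/e\}^p$.

### 2.1 Analysis of the IBOSS algorithm

**Theorem 1.** *Assume Condition N with $k=2pr$, and let $S$ be the IBOSS subdata. If $\rho=\mathbf I$, then w.h.p. $W(S)\le1/(\gamma p)\le2/p$. If $\rho=\rho_b$ with $b\ge2$, then w.h.p. $W(S)=0$.*

**Remark 1.** WYS compare IBOSS with a determinant bound that is usually unattainable. Theorem 1 shows that their factor $1/p$ is not caused by that benchmark.

## 3 An efficiency bound and a rank-based algorithm

The next theorem applies to all subdata sets, however they are found.

**Theorem 2.** *Assume Condition N with $p\ge8$ and $k>p$. Suppose that $\lambda_{\max}(\rho)/\lambda_{\min}(\rho)\le\kappa$. There is a nonrandom distribution $\Pi_n$ on transformations, each applying a single step function to every covariate, such that w.h.p.*

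$$W^*\le\max_{|S|=k}\int\operatorname{eff}(S,f)\,d\Pi_n(f)\le\frac{\kappa\,(p+1)^{1/p}}{2\gamma(\log p-2)}.\tag{1}$$

The reason is that a row can be very extreme in one covariate, or less extreme in $s$ covariates at once. Different thresholds favour different values of $s$, and the subdata must be shared among about $\log p$ scales and two tails. For independent covariates, IBOSS spends its whole budget on $s=1$.

The following algorithm shares the budget automatically. Let

$$U_j(i)=\{l:z_{lj}\ge z_{ij}\},\qquad L_j(i)=\{l:z_{lj}\le z_{ij}\}.$$

Let $\mathcal W$ be the set of probability vectors on the rows whose entries are at most $1/k$. For $\xi,\eta\in\mathcal W$ and $\tau>0$, define

$$\Psi_j(\xi,\eta)=\sum_{i=1}^n\eta_i\left\{\frac1{\tau+\xi(U_j(i))}+\frac1{\tau+\xi(L_j(i))}\right\}.$$

**Algorithm 1.** Fix $0<\epsilon\le1/8$. Put $r=\lfloor\epsilon k/(2p)\rfloor$ and $\tau=\epsilon^2/(4p)$.

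1. Let $S_0$ consist of the rows with the $r$ smallest and the $r$ largest values of each covariate.
2. Choose $\xi\in\mathcal W$ to minimize the convex function $\max_{\eta\in\mathcal W}\sum_j\Psi_j(\xi,\eta)$.
3. Form $S_1$ by including each row $i$ independently with probability $\pi_i=(1-2\epsilon)k\xi_i$. Let
$$Y_j=\max_i\{(1-\epsilon)\pi(U_j(i))-|S_1\cap U_j(i)|\}_++\max_i\{(1-\epsilon)\pi(L_j(i))-|S_1\cap L_j(i)|\}_+.$$
Repeat the draw until $|S_1|\le(1-\epsilon)k$ and $\sum_jY_j\le6p/\epsilon$.
4. Return $S_0\cup S_1$, completed to size $k$ with the first unused rows.

**Theorem 3.** *Let the full data be arbitrary, and let $4p/\epsilon^3\le k\le n$. Each draw in step 3 succeeds with probability at least $1/3$. The output $S$ satisfies*

$$\operatorname{eff}(S,f)\ge\frac{(\det\mathbf R_f)^{1/p}}{(1+16\epsilon)\{1+2\log(1+4p/\epsilon^2)\}}\tag{2}$$

*simultaneously for all $f$ whose components are nonconstant on the data. Here $\mathbf R_f$ is the correlation matrix of the transformed subdata.*

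**Remark 2.** We have $(\det\mathbf R_f)^{1/p}\ge\lambda_{\min}(\mathbf R_f)$, and no trimmed ranges appear in (2). If $p\to\infty$, $k/p\to\infty$ and $\epsilon\to0$ slowly, the denominator is $(2+o(1))\log p$.

The constant 2 cannot be lowered. The proof of Theorem 2 bounds $\det\mathbf C_f(S)$ by the product of its diagonal entries. It therefore also bounds $\operatorname{eff}(S,f)/(\det\mathbf R_f)^{1/p}$, once a small linear term is added to the step functions to make $\mathbf R_f$ nonsingular.

## 4 Maximin efficiency under normal copulas

Theorem 3 does not control $\mathbf R_f$, so it does not by itself bound $W^*$. The results of this section need no assumption about the selected subdata.

**Theorem 4.** *Fix $\kappa\ge1$ and $\epsilon>0$. Assume Condition N with $\lambda_{\max}(\rho)/\lambda_{\min}(\rho)\le\kappa$. If $p\ge p_0(\kappa,\epsilon)$ and $k\ge p^9$, then w.h.p.*

$$\frac{1-\epsilon}{2(9\kappa-8)\log p}\le W^*\le\frac{(1+\epsilon)\kappa}{2\log p}.$$

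*In particular, for independent covariates, $|2W^*\log p-1|\le\epsilon$ w.h.p.*

The subdata constructed in the proof have a simple form. Most rows are simultaneously extreme in $s$ covariates, and the share given to $s$ is proportional to $1/s$.

A common factor changes the order of $W^*$. When many covariates move together, a row separates their threshold effects well only if the factor is close to the threshold, whose location the rule does not know.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Assume Condition N with $\rho=\rho_b$. For every $k>p$, w.h.p.*

$$W^*\le\frac{C}{\sqrt b\,\log(2p/b)}.\tag{3}$$

*If $k\ge Cp^{10}$, then w.h.p. also*

$$W^*\ge\frac{c}{\sqrt b\,\log(2p/b)}.\tag{4}$$

Table 1 collects the results.

**Table 1.** Worst-case D-efficiencies under Condition N, for $k$ as large as Theorems 4 and 5 require.

| Copula | IBOSS | Best possible |
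|---|---|---|
| Independence | at most $2/p$ | $(1+o(1))/(2\log p)$ |
| $\rho_b$, $b\ge2$ | $0$ | of order $1/\{\sqrt b\log(2p/b)\}$ |
| All correlations $1/2$ | $0$ | of order $1/\sqrt p$ |

The step functions behind (1) and (3) depend on $n$. The same obstruction occurs along a subsequence for one fixed covariate distribution.

**Theorem 6.** *In the setting of (1) or (3), let $S_n$ be selected by any sequence of rank rules. There is a continuous, strictly increasing function $\phi$, not depending on $n$, for which*

$$\liminf_{n\to\infty}\mathrm E\operatorname{eff}\{S_n,(\phi,\dots,\phi)\}$$

*is at most the right-hand side of (1) or (3), respectively.*

## 5 Concluding remarks

For independent covariates, the invariance of IBOSS costs a factor of about $2\log p$. The rest of its factor $p$ comes from examining the covariates one at a time. Under equal correlations, invariance itself costs a factor of order $\sqrt p$.

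These are worst-case statements, and particular margins can be much more favourable. Apart from Theorem 3, they take $n\to\infty$ first and do not say how large $n$ must be. The powers of $p$ required of $k$ in Theorems 4 and 5 come from a crude approximation argument. We do not claim the $O(np)$ running time of IBOSS for our constructions. Reducing these requirements, and finding the order of $W^*$ for every correlation matrix, remain open problems.

## Appendix

Under Condition N, put $a_n=\sqrt{2\log n}$ and $u_i=z_i/a_n$. We write transformations as functions of $u_i$. Let $|u|$ be the Euclidean norm, and let

$$\|u\|^2=u^{\rm T}\rho^{-1}u,\qquad \mathcal E=\{u:\|u\|\le1\}\subset[-1,1]^p.$$

Write $\lambda\le1\le\Lambda$ for the extreme eigenvalues of $\rho$, and $e_j$ for the coordinate vectors. The letter $C$ denotes absolute constants that may change from line to line.

### A.1 Two preliminary lemmas

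Both lemmas are classical. For the first, see Davis, Mulrow and Resnick (1988).

**Lemma 1.** *For each $h>0$, w.h.p. $\max_i\|u_i\|\le1+h$. Each fixed open set meeting the interior of $\mathcal E$ contains at least $k$ of the $u_i$ w.h.p.*

*Proof.* The first claim follows from $nP\{\chi_p^2>2(1+h)^2\log n\}\to0$. The open set contains a ball inside $c\mathcal E$ for some $c<1$. On that ball the density of $u_i$ is at least a positive constant times $n^{-c^2}$. The number of points in it is therefore binomial with mean tending to infinity. ∎

**Lemma 2.** *Let $v$ be a random vector with finitely many values, each of which equals $f(u_i)$ for at least $k$ rows. Then*

$$\max_T\{\det\mathbf C_f(T)\}^{1/p}\ge\gamma k\{\det\operatorname{Cov}(v)\}^{1/p}.$$

*Proof.* Take $k$ independent copies $x_i$ of $(1,v^{\rm T})^{\rm T}$. The Cauchy–Binet formula gives

$$\mathrm E\det\sum_i x_ix_i^{\rm T}=k(k-1)\cdots(k-p)\det\operatorname{Cov}(v).$$

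Every outcome can be realized by a set $T$ of distinct rows, and its determinant is $k\det\mathbf C_f(T)$. ∎

### A.2 Proof of Theorem 1

A row selected from the upper tail of column $j$ is among the $k$ largest in that column. By Lemma 1 it has $u_{ij}\to1$ in probability, so

$$\|u_i-\rho e_j\|^2=\|u_i\|^2-2u_{ij}+1\to0.$$

Likewise, rows selected from the lower tail converge to $-\rho e_j$.

Take $f_j(t)=\operatorname{sign}(t)\mathbf 1\{|t|>1/(4\sqrt p)\}$. Since $\lambda\ge1/2$, all points with coordinates $\pm1/(2\sqrt p)$ are interior to $\mathcal E$. Lemmas 1 and 2, with $v$ uniform on $\{\pm1\}^p$, give $\max_T\{\det\mathbf C_f(T)\}^{1/p}\ge\gamma k$ w.h.p.

If $\rho=\mathbf I$, the transformed IBOSS subdata consist w.h.p. of $r$ copies of each $\pm e_j$, so $\mathbf C_f(S)=(k/p)\mathbf I$. If $b\ge2$, the transformed columns within a block are w.h.p. identical on $S$, so $\mathbf C_f(S)$ is singular. ∎

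### A.3 Proof of Theorem 2

Fix a small $\delta>0$ and put $t_s^2=(1-\delta)\lambda/s$. For $1\le s<p$ and $\sigma=\pm1$, let $f^{\sigma,s}$ apply $t\mapsto\sigma\mathbf 1\{\sigma t>t_s\}$ to each coordinate.

The ellipsoid $\mathcal E$ contains the Euclidean ball of radius $\sqrt\lambda$. By Lemma 1, w.h.p. every vector in $\{0,\sigma\}^p$ with at most $s$ nonzero entries occurs at least $k$ times among the transformed rows.

Let $v_0$ be uniform on those vectors with exactly $s$ nonzero entries. Let $v=v_0$ with probability $p/(p+1)$, and $v=0$ otherwise. The affine function $1-\sigma\sum_jv_j/s$ is the indicator of $\{v=0\}$. Using it in place of the intercept gives

$$\det\operatorname{Cov}(v)=\frac1{p+1}\Big(\frac p{p+1}\Big)^p\det\mathrm E(v_0v_0^{\rm T}).$$

The smallest eigenvalue of $\mathrm E(v_0v_0^{\rm T})$ is $s(p-s)/\{p(p-1)\}$. Lemma 2 therefore yields

$$\max_T\{\det\mathbf C_{f^{\sigma,s}}(T)\}^{1/p}\ge\gamma k(p+1)^{-1/p}\,\frac sp\Big(1-\frac sp\Big).\tag{5}$$

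Let $n_i(\sigma,s)=\#\{j:\sigma u_{ij}>t_s\}$. For every $S$, Hadamard's inequality and the arithmetic–geometric mean inequality give

$$\{\det\mathbf C_{f^{\sigma,s}}(S)\}^{1/p}\le\Big\{\prod_j\mathbf C_{f^{\sigma,s}}(S)_{jj}\Big\}^{1/p}\le\frac1p\sum_{i\in S}n_i(\sigma,s).\tag{6}$$

Telescoping in each coordinate shows that, w.h.p. for all rows,

$$\sum_{\sigma,s}\frac{n_i(\sigma,s)}{s(s+1)}=\sum_{\sigma,s}\frac{(t_s^2-t_{s+1}^2)\,n_i(\sigma,s)}{(1-\delta)\lambda}\le\frac{|u_i|^2}{(1-\delta)\lambda}\le\kappa\frac{1+\delta}{1-\delta}.\tag{7}$$

Set $\omega_s=(1-s/p)/(s+1)$. Combining (5)–(7), we obtain for all $S$

$$\sum_{\sigma,s}\omega_s\operatorname{eff}(S,f^{\sigma,s})\le\frac{\kappa(p+1)^{1/p}}{\gamma}\,\frac{1+\delta}{1-\delta}.$$

Finally,

$$\sum_{s=1}^{p-1}\omega_s=\Big(1+\frac1p\Big)\sum_{s=1}^p\frac1s-2>\log p-2.$$

Give $f^{\sigma,s}$ probability proportional to $\omega_s$. Since the last inequality is strict, (1) follows for small enough $\delta$. ∎

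### A.4 Proof of Theorem 3

*The design.* When $\xi=\eta$, each of the two sums in $\Psi_j$ is a right-endpoint Riemann sum for the decreasing function $1/(\tau+x)$ on $[0,1]$. Hence $\Psi_j(\eta,\eta)\le2\log(1+1/\tau)$.

The function $\sum_j\Psi_j$ is continuous, convex in $\xi$ and linear in $\eta$, and $\mathcal W$ is compact and convex. By the minimax theorem, the design in step 2 satisfies

$$\frac1p\sum_j\Psi_j(\xi,\eta)\le2\log(1+1/\tau)\qquad\text{for all }\eta\in\mathcal W.\tag{8}$$

*The draw.* For a Bernoulli variable $X$ with mean $\pi$,

$$\mathrm E\exp[\epsilon\{(1-\epsilon)\pi-X\}]\le1.$$

Multiplying these terms along a column, in decreasing or increasing order, gives a nonnegative supermartingale. By the maximal inequality, each of the two terms in $Y_j$ exceeds $y$ with probability at most $e^{-\epsilon y}$. Thus $\mathrm EY_j\le2/\epsilon$, and $P(\sum_jY_j>6p/\epsilon)\le1/3$. Chebyshev's inequality gives $P\{|S_1|>(1-\epsilon)k\}\le1/(\epsilon^2k)\le1/3$. This proves the claim about step 3.

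*The efficiency.* We have $r\ge\epsilon k/(4p)\ge\epsilon^{-2}$ and $k\tau\le\epsilon r$. Let $i\notin S$, and let $A$ be $U_j(i)$ or $L_j(i)$. Then $|S\cap A|\ge r$ and $(1-3\epsilon)k\xi(A)\le|S\cap A|+Y_j$. Consequently,

$$k\{\tau+\xi(A)\}\le d_j|S\cap A|,\qquad d_j=\epsilon+\frac{1+Y_j/r}{1-3\epsilon}\ge1.\tag{9}$$

The average of the $d_j$ is at most $\epsilon+(1+6\epsilon)/(1-3\epsilon)\le1+16\epsilon$.

Fix $f$ and $T$. Write $V_j(S)=\mathbf C_f(S)_{jj}$, and let $m_j$ be the mean of $f_j$ over $S$. By monotonicity, on one of the two tails $A$ starting at row $i$, all values of $f_j$ are at least as far from $m_j$ as $f_j(z_{ij})$ is. For that tail,

$$\{f_j(z_{ij})-m_j\}^2\le V_j(S)/|S\cap A|.$$

Sum this over $T\setminus S$ and use (9). With $\eta$ uniform on $T$,

$$V_j(T)\le\sum_{i\in T}\{f_j(z_{ij})-m_j\}^2\le V_j(S)\,d_j\{1+\Psi_j(\xi,\eta)\}.$$

Now $\det\mathbf C_f(T)\le\prod_jV_j(T)$ and $\det\mathbf C_f(S)=\det\mathbf R_f\prod_jV_j(S)$. Apply the arithmetic–geometric mean inequality separately to the $d_j$ and to the $1+\Psi_j$. Together with (8), this gives (2). ∎

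### A.5 From designs on the ellipsoid to subdata

Let $\mathcal G$ be the class of functions $g(u)=\sum_jg_j(u_j)$ in which each $g_j$ is monotone, in either direction. It contains the regression functions of all the transformed models. Write $\xi(g)=\int g\,d\xi$ and

$$\mathcal E_\delta=(1+\delta)\mathcal E\cap[-1,1]^p.$$

We first bound the oscillation of one component. Put $N=\lceil1/\lambda\rceil$. Let $\mathcal P_j$ be the list of the $4N$ points

$$\pm(l/N)\rho e_j,\qquad\pm\{(l/N)\rho e_j-e_j/N\},\qquad l=1,\dots,N.$$

They belong to $\mathcal E$, since $\|t\rho e_j-e_j/N\|^2\le t^2-2t/N+1/N\le1$ for $0\le t\le1$. Paired points differ only in coordinate $j$, so telescoping gives

$$O_j:=|g_j(1)-g_j(-1)|\le\sum_{u\in\mathcal P_j}|g(u)|.\tag{10}$$

**Lemma 3.** *Let $\xi$ be a finitely supported distribution on $\mathcal E$, and let $\delta>0$ and $0\le K'\le K$. Suppose that*

$$g(u)^2\le K\xi(g^2)\qquad(g\in\mathcal G,\ u\in\mathcal E_\delta),$$

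*and that $K$ can be replaced by $K'$ when $\max_j|u_j|\ge1-\delta$. Let $0<\epsilon\le1/8$ and $\alpha=\epsilon^2/(800N^2p^3K)$. If $k\ge C\alpha^{-2}\log(p/\alpha)$, then w.h.p.*

$$W^*\ge\frac{(1-3\epsilon)p}{K+8K'+9p/\epsilon}.$$

*Proof.* Taking $g=1$ shows that $K\ge1$.

*Step 1: smoothing.* Choose $c<1$ close to 1, then $h>0$ much smaller than $1-c$, and put $a=c-h$. Let $\tilde u$ denote $u$ truncated coordinatewise to $[-a,a]$. We can arrange the following properties.

- The set $c\mathcal E+[-h,h]^p$ lies in the interior of $\mathcal E$. In particular, $c+h<1$.
- Each $u\in(1+h)\mathcal E$ has at most one coordinate outside $[-a,a]$. This uses $|u_j|+|u_l|\le\|u\|\sqrt{2+2|\rho_{jl}|}$ and $|\rho_{jl}|<1$.
- For such $u$ and any $\sigma\in\{\pm1\}^p$, the point $(\tilde u+h\sigma)/c$ belongs to $\mathcal E_\delta$. If $\tilde u\ne u$, it has a coordinate of modulus at least $1-\delta$.

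Let $U\sim\xi$, and let $V$ be independent and uniform on $[-1,1]^p$. Let $\nu$ be the law of $cU+hV$. For $g\in\mathcal G$, put $G^2=\nu(g^2)$ and $\bar g(u)=\mathrm Eg(cu+hV)$. Then $\bar g\in\mathcal G$, and $\xi(\bar g^2)\le G^2$ by Jensen's inequality.

If $\sigma$ records the directions of monotonicity of the $g_j$, then $g(\tilde u)$ lies between the two values $\bar g\{(\tilde u\pm h\sigma)/c\}$. Hence, for $u\in(1+h)\mathcal E$,

$$|g(\tilde u)|\le\sqrt K\,G,\qquad\text{and}\qquad|g(\tilde u)|\le\sqrt{K'}\,G\quad\text{if }\tilde u\ne u.\tag{11}$$

By Lemma 1, this applies w.h.p. to all rows.

*Step 2: the subdata.* Put $r=\lfloor\epsilon k/(2p)\rfloor\ge\epsilon k/(4p)$ and $m=k-2pr\ge(1-\epsilon)k$. Let $S_0$ contain the $r$ most extreme rows in each tail of each column. W.h.p. each of these has modulus greater than $c+h$ in the relevant column.

Consider the sets $\{u:u_j\in I,\ u_l\in J\}$, where $I$ and $J$ are half-lines or the whole line, and $j=l$ is allowed. With positive probability, $m$ independent draws from $\nu$ have empirical measure within $\alpha$ of $\nu$ on all these sets. To see this, apply Hoeffding's inequality to the $O(p^2/\alpha^2)$ sets with endpoints on marginal quantile grids of probability spacing at most $\alpha/8$, and sandwich the other sets between them.

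Fix such $m$ points. The margins of $\nu$ are continuous, so the error remains at most $2\alpha$ after sufficiently small perturbations. By Lemma 1 there is w.h.p. a set $S_1$ of $m$ distinct rows in $(-c-h,c+h)^p$ with error at most $2\alpha$.

Let $S$ be any $k$-set containing $S_0\cup S_1$. Its construction does not depend on $g$. Write $Q=\sum_{i\in S}g(u_i)^2$.

*Step 3: the tails.* One of the top $r$ rows in column $j$, say row $l$, has $|g(u_l)|\le\sqrt{Q/r}$. For $a\le t\le u_{lj}$, monotonicity and (11) give

$$|g_j(t)-g_j(a)|\le|g(u_l)-g(\tilde u_l)|\le\sqrt{Q/r}+\sqrt{K'}\,G.\tag{12}$$

This covers $t=c+h$, and also $t=u_{ij}>a$ for any $i\notin S$. The lower tail is treated in the same way. Thus

$$|g(u_i)|\le\max\{\sqrt K\,G,\ 2\sqrt{K'}\,G+\sqrt{Q/r}\}\qquad(i\notin S).\tag{13}$$

*Step 4: comparison of $G$ and $Q$.* Put

$$M=|g(0)|+\sum_j|g_j(c+h)-g_j(-c-h)|.$$

By (10) applied to $\bar g$,

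$$|g_j(a)-g_j(-a)|\le|\bar g_j(1)-\bar g_j(-1)|\le4N\sqrt K\,G.$$

Together with (11) and (12), this gives $M\le7Np(\sqrt K\,G+\sqrt{Q/r})$.

On $[-c-h,c+h]^p$, the function $g$ is a signed mixture of the constant 1 and indicators of coordinate half-lines, with total mass at most $M$. Expanding its square and using Step 2,

$$G^2\le\frac Qm+2\alpha M^2\le\frac{Q}{(1-\epsilon)k}+\epsilon G^2+\frac{\epsilon Q}k.$$

Hence $G^2\le Q/\{(1-3\epsilon)k\}$. By (13),

$$g(u_i)^2\le\frac{K_1}k\sum_{l\in S}g(u_l)^2\quad(i\notin S,\ g\in\mathcal G),\qquad K_1=\frac{K+8K'+8p/\epsilon}{1-3\epsilon}.\tag{14}$$

*Step 5: efficiency.* We finish with the usual passage from prediction variance to D-efficiency (cf. Kiefer and Wolfowitz, 1960). Fix $f$ and a set $T$ for which $\mathbf C_f(T)$ is nonsingular. By (14), a regression function that vanishes on $S$ vanishes on every row. So $\mathbf C_f(S)$ is nonsingular too. Again by (14), for $i\notin S$,

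$$\{f(u_i)-\bar f_S\}^{\rm T}\mathbf C_f(S)^{-1}\{f(u_i)-\bar f_S\}\le K_1/k.$$

The same quantities sum to $p$ over $i\in S$. Centring $T$ at $\bar f_S$ can only increase its scatter matrix, so

$$\operatorname{tr}\{\mathbf C_f(S)^{-1}\mathbf C_f(T)\}\le p+K_1.$$

The arithmetic–geometric mean inequality gives $\operatorname{eff}(S,f)\ge p/(p+K_1)$, which proves the lemma. ∎

### A.6 Proof of Theorem 4

The upper bound follows from Theorem 2. For the lower bound, assume $\epsilon\le1/8$. Terms $o(1)$ refer to $p\to\infty$ with $\kappa$ and $\epsilon$ fixed, uniformly in $\rho$.

Let $\xi_s$ be uniform on the vectors with exactly $s$ nonzero coordinates, each equal to $\pm\sqrt{\lambda/s}$. These vectors lie in $\mathcal E$. Write $g(u)=g(0)+\sum_jh_j(u_j)$ with $h_j(0)=0$, and put

$$A_{js}=h_j(\sqrt{\lambda/s})^2+h_j(-\sqrt{\lambda/s})^2.$$

For fixed $s$, let $m_j$ and $v_j$ be the mean and variance of $h_j(\pm\sqrt{\lambda/s})$ under a random sign. Then $m_j^2+v_j=A_{js}/2$. With $\bar m=\sum_jm_j/p$, the variance formula for sampling without replacement gives

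$$\operatorname{Var}_{\xi_s}(g)=\frac sp\sum_jv_j+\frac{s(p-s)}{p(p-1)}\sum_j(m_j-\bar m)^2\ge\frac s{2p}\Big(1-\frac sp\Big)\sum_jA_{js}-s\bar m^2.$$

For $s\ge2$, we have $s\bar m^2=\{\xi_s(g)-g(0)\}^2/s\le\xi_s(g)^2+2g(0)^2/s$. Therefore

$$\xi_s(g^2)+\frac2s\,g(0)^2\ge\frac s{2p}\Big(1-\frac sp\Big)\sum_jA_{js}.\tag{15}$$

Let $\xi_{\mathcal P}$ be uniform on the combined lists $\mathcal P_j$. By (10), $\sum_jO_j^2\le16N^2p\,\xi_{\mathcal P}(g^2)$. Put $d=\lfloor\epsilon p\rfloor$ and $w=\sqrt{\log p}$. With $\xi_0$ the point mass at the origin, define

$$\mu=\sum_{s=2}^d\frac{\xi_s}s+w\xi_d+w\xi_{\mathcal P}+(3+w)\xi_0.$$

Its total mass is at most $(1+o(1))\log p$. By (15),

$$\mu(g^2)\ge g(0)^2+\sum_j\left[\frac{1-\epsilon}{2p}\Big\{\sum_{s=2}^dA_{js}+wdA_{jd}\Big\}+\frac{wO_j^2}{16N^2p}\right].\tag{16}$$

Take $\delta=1/p$ and $u\in\mathcal E_\delta$, so that $|u|^2\le(1+\delta)^2\Lambda$. Monotonicity gives $h_j(u_j)^2\le O_j^2$. It also gives $h_j(u_j)^2\le A_{js}$ whenever $u_j^2\le\lambda/s$. The $j$th bracket in (16) is therefore at least $h_j(u_j)^2/q_j$, where $q_j$ is chosen as follows.

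1. If $u_j^2>\epsilon\lambda/2$, take $q_j=16N^2p/w$. There are $O(\kappa/\epsilon)$ such coordinates, and $N\le2\kappa$.
2. Otherwise, if $u_j^2\le\lambda/d$, take $q_j=8/(\epsilon w)$.
3. In the remaining case, at least $\lambda/u_j^2-2\ge(1-\epsilon)\lambda/u_j^2$ values of $s\in\{2,\dots,d\}$ satisfy $u_j^2\le\lambda/s$. Take $q_j=2pu_j^2/\{(1-\epsilon)^2\lambda\}$.

By the Cauchy–Schwarz inequality,

$$g(u)^2\le\Big(1+\sum_jq_j\Big)\mu(g^2).$$

The first two cases contribute $o(p)$ to $\sum_jq_j$. Over coordinates in the third case, the sum of $u_j^2/\lambda$ is at most $\kappa+o(1)$. If some $|u_j|\ge1-\delta$, that coordinate belongs to the first case, and the sum is at most $\kappa-1+o(1)$.

After normalizing $\mu$, Lemma 3 therefore applies with

$$K=\frac{2\{\kappa+o(1)\}p\log p}{(1-\epsilon)^2},\qquad K'=\frac{2\{\kappa-1+o(1)\}p\log p}{(1-\epsilon)^2}.$$

Its requirement on $k$ is of order $p^8\log^3p$, so $k\ge p^9$ suffices for large $p$. It gives

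$$W^*\ge\frac{(1-3\epsilon)(1-\epsilon)^2}{2\{9\kappa-8+o(1)\}\log p}.$$

Replacing $\epsilon$ by $\epsilon/6$ completes the proof. ∎

### A.7 Proof of Theorem 5

Let $B=p/b$ and $v=\sqrt2\,u$. Within one block,

$$\|u\|^2=\min\{t^2+|y|^2:\ v=t\mathbf 1+y\}.\tag{17}$$

The minimizer satisfies $t=\sum_jy_j$, so $t^2\le b|y|^2$. Squared norms add over blocks.

#### A.7.1 Proof of (3)

For $1/(4\sqrt B)\le\theta\le1/2$, let $f^\theta$ have components $\mathbf 1\{v_j>\theta\}$. Put

$$s=\min\{B,\lfloor1/(2\theta^2)\rfloor\}\ge1/(16\theta^2).$$

Choose $s$ blocks at random, give them independent fair 0–1 entries, and set all other entries to zero. This random vector has covariance at least $\{s/(4B)\}\mathbf I$.

Each of its values is taken by $f^\theta$ on an open set meeting the interior of $\mathcal E$. Indeed, take $t=\theta$ and small nonzero $y_j$ in the chosen blocks, take zero elsewhere, and note that $s\theta^2\le1/2$. For each $\theta$, Lemmas 1 and 2 give w.h.p.

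$$\max_T\{\det\mathbf C_{f^\theta}(T)\}^{1/p}\ge k/(192B\theta^2).\tag{18}$$

Let $\mathbf P$ be the orthogonal projection onto vectors that are constant within blocks. Put $\mathbf A=\mathbf I-\mathbf P+b^{-1/2}\mathbf P$. Since $(\det\mathbf A)^{-2/p}=b^{1/b}\le2$, the arithmetic–geometric mean inequality gives, for every $S$,

$$\{\det\mathbf C_{f^\theta}(S)\}^{1/p}\le\frac2p\sum_{i\in S}|\mathbf Af^\theta(u_i)|^2.\tag{19}$$

Represent a row as $v_j=t_{\beta(j)}+y_j$ using (17), where $\beta(j)$ is the block containing $j$. W.h.p. every row has $|t|^2+|y|^2\le2$. Comparison with a block-constant vector shows that

$$|\mathbf Af^\theta(u)|^2\le\sum_j\big|\mathbf 1\{v_j>\theta\}-\mathbf 1\{t_{\beta(j)}>\theta\}\big|+\frac1b\sum_j\mathbf 1\{v_j>\theta\}.$$

Consequently,

$$\int_0^\infty\theta\,|\mathbf Af^\theta(u)|^2d\theta\le\sum_j\Big(|t_{\beta(j)}y_j|+\frac{y_j^2}2+\frac{v_j^2}{2b}\Big)\le\sqrt b+1+2\le4\sqrt b.\tag{20}$$

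By (18)–(20), the integral of $\operatorname{eff}(S,f^\theta)\,d\theta/\theta$ over the values of $\theta$ satisfying (18) is at most $C/\sqrt b$, simultaneously for all $S$. By Fubini's theorem and bounded convergence, the other values have measure $o_P(1)$, and on them the efficiency is at most 1.

The measure $d\theta/\theta$ has total mass $\tfrac12\log(4B)$ on our interval. After normalization, the average efficiency of every $S$ is w.h.p. at most $C/\{\sqrt b\log(2B)\}$. This proves (3). ∎

#### A.7.2 Proof of (4)

*One block.* We first construct a design $\zeta$ on the ellipsoid of a single block such that, for some $\delta>0$,

$$g(u)^2\le Cb^{3/2}\zeta(g^2)\qquad(g\in\mathcal G,\ u\in\mathcal E_\delta).\tag{21}$$

We regard $g$ as a function of $v$, so the cube constraint becomes $|v_j|\le\sqrt2$. Let $J=\lceil2\sqrt b\rceil$ and $\varphi_l=\pi l/J$. Define

$$I_l=\big[\cos\varphi_l-b^{-1/2}\sin\varphi_l,\ \cos\varphi_l+b^{-1/2}\sin\varphi_l\big],\qquad l=0,\dots,J.$$

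Consecutive intervals intersect because $\tan\{\pi/(2J)\}\le b^{-1/2}$. The design $\zeta$ is an equal mixture of three parts.

- In the first part, choose $l$ uniformly and then a uniformly random vertex of $I_l^b$.
- The other two parts use $s=\lceil\sqrt b\rceil$ and $s=1$, respectively. Take $t=\sqrt{s/(s+1)}$. On a random $s$-subset take $y_j=\pm\{s(s+1)\}^{-1/2}$ with independent signs, and elsewhere take $y_j=0$. Multiply $t\mathbf 1+y$ by a further random sign.

By (17), all these points lie in the ellipsoid. Write $Q=\zeta(g^2)$. Let $G_l$ be the mean of $g$ over the vertices of $I_l^b$, and let $\Delta_{jl}$ be the oscillation of $g_j$ on $I_l$. Let $D_j(s)$ be the sum of the oscillations of $g_j$ on $[1,\sqrt{1+1/s}]$ and on its reflection about zero.

In the last two parts, the two possible values $t+y_j$ of a chosen coordinate enclose $[1,\sqrt{1+1/s}]$. Taking variances over the independent signs therefore gives

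$$\sum_lG_l^2+\sum_{j,l}\Delta_{jl}^2\le C\sqrt b\,Q,\qquad\sum_jD_j(s)^2\le C\frac bsQ\quad(s=1,\lceil\sqrt b\rceil).\tag{22}$$

Now take a point of $\mathcal E_\delta$, represented as in (17). We have $t^2\le(1+\delta)^2b/(b+1)$. For small $\delta$, this implies $1-t^2\ge\delta$ and $|y|^2\le4(1-t^2)$.

Write $t=\cos\varphi$, and let $\cos\psi_j$ be $v_j$ truncated to $[-1,1]$, with all angles in $[0,\pi]$. Then

$$|y_j|\ge|\cos\psi_j-\cos\varphi|=2\sin\frac{\psi_j+\varphi}2\,\sin\frac{|\psi_j-\varphi|}2\ge\frac{\sin\varphi}{\pi}|\psi_j-\varphi|.$$

Since $|y|\le2\sin\varphi$, it follows that $\sum_j|\psi_j-\varphi|\le2\pi\sqrt b$.

Choose $l$ with $\varphi\in[\varphi_l,\varphi_{l+1}]$. At most $3+J|\psi_j-\varphi|/\pi$ consecutive intervals are needed to cover both $I_l$ and $\cos\psi_j$. Thus $|\sum_jg_j(\cos\psi_j)-G_l|$ is bounded by a sum of at most $Cb$ distinct terms $\Delta_{jl'}$. By (22) and the Cauchy–Schwarz inequality,

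$$\Big|\sum_jg_j(\cos\psi_j)\Big|\le Cb^{3/4}\sqrt Q.$$

It remains to undo the truncation. Take $s=\lceil\sqrt b\rceil$. Coordinates with $1<|v_j|\le\sqrt{1+1/s}$ contribute at most $\sum_jD_j(s)\le Cb^{3/4}\sqrt Q$. If $m\ge1$ coordinates have larger modulus, averaging their moduli gives

$$\sqrt{1+1/s}<|t|+|y|/\sqrt m\le(1+\delta)\sqrt{1+1/m}.$$

For small $\delta$ this forces $m\le s$. These coordinates then contribute at most $\{s\sum_jD_j(1)^2\}^{1/2}\le Cb^{3/4}\sqrt Q$. This proves (21).

Applying (21) to $g-\zeta(g)$, at $u$ and at the origin, gives

$$\{g(u)-g(0)\}^2\le Cb^{3/2}\operatorname{Var}_\zeta(g).\tag{23}$$

*Several blocks.* Let $s$ range over the $H=1+\lfloor\log_2B\rfloor$ powers of two in $[1,B]$. Define $\xi$ as follows. With probability $1/2$, return the origin. Otherwise choose $s$ uniformly, choose $s$ blocks at random, and fill them with independent draws from $\zeta$ divided by $\sqrt s$. Set the other blocks to zero. This design is supported on $\mathcal E$.

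Write $g(u)=g(0)+\sum_\beta g^\beta(u^\beta)$, where $u^\beta$ is block $\beta$ of $u$ and $g^\beta(0)=0$. Let $V_{\beta s}$ be the variance of $g^\beta(X/\sqrt s)$ for $X\sim\zeta$. Conditioning on the chosen blocks gives

$$\xi(g^2)\ge\frac{g(0)^2}2+\frac1{2HB}\sum_{\beta,s}sV_{\beta s}.\tag{24}$$

For $u\in\mathcal E_\delta$, let $s_\beta$ be the largest permitted $s$ with $s\|u^\beta\|^2\le1$, or 1 if there is none. Then (23) applies at $\sqrt{s_\beta}\,u^\beta$ and gives

$$g^\beta(u^\beta)^2\le Cb^{3/2}V_{\beta s_\beta}.$$

Moreover, $1/s_\beta\le2\|u^\beta\|^2+2/B$, so $\sum_\beta1/s_\beta\le C$. By (24) and the Cauchy–Schwarz inequality,

$$g(u)^2\le Cb^{3/2}BH\,\xi(g^2).$$

Apply Lemma 3 with $\epsilon=1/8$ and $K=K'=Cp\sqrt b\log(2p/b)$. Here $N\le2$ and $K=O(p^{3/2})$, so $k\ge Cp^{10}$ suffices. This proves (4). ∎

### A.8 Proof of Theorem 6

Let $w$ be the right-hand side of (1) or (3). Both proofs bound an average over step functions, simultaneously for all $S$. For each $n$ there is therefore a nonrandom step function $f_n$, applied to all columns, with

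$$\mathrm E\operatorname{eff}(S_n,f_n)\le w+o(1).$$

On the $z$ scale its step is at $\pm\theta_na_n$, where $\theta_n$ lies in a fixed compact subset of $(0,1]$. The set $S_n$ is unchanged by strictly increasing transformations of the data.

We construct $\phi$ inductively, starting with $\phi(z)=z$ on $[-1,1]$. Suppose it has been defined on $[-x_m,x_m]$. Choose $n=n_m$ so large that $\theta_na_n>x_m+1$, the $o(1)$ term is at most $1/m$, and

$$P\big(\max_{i,j}|z_{ij}|>2a_n\big)\le1/m.$$

Put $x_{m+1}=2a_n$. Extend $\phi$ continuously to $[-x_{m+1},x_{m+1}]$ with slope 1, except for a linear rise of height $A$ over an interval of length $1/A$ at the step.

As $A\to\infty$, $\phi/A$ converges to $f_n$ on this interval, except possibly at the step. When all the data lie in the interval, it follows almost surely that the upper limit of $\operatorname{eff}(S_n,\phi)$ is at most $\operatorname{eff}(S_n,f_n)$. This is continuity if the limiting denominator is positive, and otherwise it follows from our convention.

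By the reverse Fatou lemma, we can choose $A$ so that

$$\mathrm E\operatorname{eff}(S_{n_m},\phi)\le w+3/m,$$

however $\phi$ is extended later. Since $x_m\to\infty$, this defines the required function on all of $\mathbb R$. ∎

## References

Cohen, E. (2015). Multi-objective weighted sampling. arXiv:1509.07445.

Davis, R. A., Mulrow, E. and Resnick, S. I. (1988). Almost sure limit sets of random samples in $\mathbb R^d$. *Advances in Applied Probability* 20, 573–599.

Dette, H. (1997). Designing experiments with respect to "standardized" optimality criteria. *Journal of the Royal Statistical Society B* 59, 97–110.

Ebadian, S., Kahng, A., Peters, D. and Shah, N. (2024). Optimized distortion and proportional fairness in voting. *ACM Transactions on Economics and Computation*. arXiv:2205.15760.

Glemser, T. and Schwabe, R. (2023). D-optimal subsampling design for multiple linear regression on massive data. arXiv:2307.02236.

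Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 363–366.

Kong, Y., Yang, M. and Zhong, P.-S. (2026). Subdata selection for measurement-constrained linear regression under model misspecification. arXiv:2610.19351.

Pronzato, L. and Wang, H. (2021). Sequential online subsampling for thinning experimental designs. *Journal of Statistical Planning and Inference*. arXiv:2004.00792.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association* 114, 393–405. arXiv:1710.10382.

Wang, L., Elmstedt, J., Wong, W. K. and Xu, H. (2021). Orthogonal subsampling for big data linear regression. *Annals of Applied Statistics* 15, 1273–1290.

Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T. and Wang, X. (2026). Nearly optimal subdata selection. arXiv:2604.23930.

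Zhang, Y., Wang, L., Zhang, X. and Wang, H. (2024). Independence-encouraging subsampling for nonparametric additive models. *Journal of Computational and Graphical Statistics*.
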